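# Tight bounds for the accelerated prox-level method on strongly convex problems with unknown modulus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lan's accelerated prox-level (APL) method needs no smoothness constants, but his optimal bound for strongly convex problems uses extra information, such as the modulus or the optimal value. We study the Euclidean method without this information. Its complexity then depends on whether its upper sequence keeps the better of two points or always takes the average.

Suppose that the gradient is $\nu$-Hölder, $0\le\nu<1$, that all cuts of the current phase are retained, and that the dimension is unrestricted. With the first rule, the worst-case number of steps before termination is of exact order $\epsilon^{-\min\{2/(1+3\nu),\,(1-\nu)/(2\nu)\}}$. Strong convexity thus gives no gain in the exponent for $\nu\le1/3$. The lower bound also holds for the accelerated bundle-level method. With the second rule, the optimal order $\epsilon^{-(1-\nu)/(1+3\nu)}$ is attained, and two stored half-spaces suffice. For smooth problems with condition number $\kappa\ge37$ and small $\epsilon$, when cuts are kept within a phase and discarded between phases, the exact orders are $\kappa\ln^2(1/\epsilon)$ and $\sqrt\kappa\ln^2(1/\epsilon)$.

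**Keywords:** Convex programming, Lower bounds, Bundle-level, Strong convexity

## 1 Introduction

We consider the problem

$$f^*:=\min_{x\in X}f(x),\tag{1}$$

where $X\subset\mathbb R^n$ is convex and compact, with Euclidean diameter at most $D$. An oracle returns $f(z)$ and a subgradient $f'(z)$, hence the *cut* $h(z,x):=f(z)+\langle f'(z),x-z\rangle$. We assume that

$$\frac\mu2\|y-x\|^2\le f(y)-h(x,y)\le\frac L2\|y-x\|^2+M\|y-x\|^{1+\nu},\qquad\forall x,y\in X,\tag{2}$$

where $L\ge\mu>0$, $M\ge0$ and $\nu\in[0,1]$. An $\epsilon$-solution is a point $x\in X$ with $f(x)-f^*\le\epsilon$. Our bounds involve the ratios

$$\kappa:=\frac L\mu,\qquad\Lambda:=\frac{\mu D^2}\epsilon,\qquad P:=\frac{MD^{1+\nu}}\epsilon,\qquad Q:=\frac{M^2}{\mu^{1+\nu}\epsilon^{1-\nu}}.$$

The accelerated bundle-level (ABL) and prox-level (APL) methods of Lan [4] are optimal for smooth and nonsmooth convex problems without knowing $L$ or $M$. The journal version [5] covers Hölder gradients, for which the bound is $\mathcal O(P^{2/(1+3\nu)})$. Like the level method [6], both methods maintain a lower bound on $f^*$ and stop with a certified accuracy.

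Under strong convexity the classical optimal orders are $\sqrt\kappa\ln(1/\epsilon)$ for smooth problems and $Q^{1/(1+3\nu)}$ for $\nu<1$ [8, 9]. Theorem 6 of [4] attains them in the smooth and nonsmooth cases under either of two conditions. The first is that a minimizer is never cut off, which holds when $f^*$ is known. The second adds a ball constraint whose radius depends on $\mu$. The strongly convex variants in [1] also use $\mu$.

Later work dispenses with this information by changing the algorithm. Restart schemes search over schedules or run several copies of a method [12, 11]. The recent level methods of Lin and Zhang [7] and of Jiang, Tang and Zhang [2] maintain and test an estimate of the growth modulus. These results leave two questions about the original methods: i) can the conditions of [4, Theorem 6] simply be dropped? ii) if not, how much is lost?

The answers depend on a choice that [4] leaves free in the APL method. Its upper sequence may always move to a new average (the *averaging rule*), or move only if the objective does not increase (the *monotone rule*). The monotone rule is the one used in the ABL method and in [5]. The table gives the worst-case number of steps before termination as $\epsilon\to0$. It assumes a bounded initial gap, unrestricted dimension, and localizers formed by all cuts of the current phase.

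| | $M>0$, $0\le\nu\le\frac13$ | $M>0$, $\frac13\le\nu<1$ | $M=0$, $\kappa\ge37$ |
|---|---|---|---|
| Optimal order [8, 9] | $\epsilon^{-\frac{1-\nu}{1+3\nu}}$ | $\epsilon^{-\frac{1-\nu}{1+3\nu}}$ | $\sqrt\kappa\ln\frac1\epsilon$ |
| APL, monotone rule | $\Theta(\epsilon^{-\frac2{1+3\nu}})$ | $\Theta(\epsilon^{-\frac{1-\nu}{2\nu}})$ | $\Theta(\kappa\ln^2\frac1\epsilon)$ |
| APL, averaging rule | $\mathcal O(\epsilon^{-\frac{1-\nu}{1+3\nu}})$ | $\mathcal O(\epsilon^{-\frac{1-\nu}{1+3\nu}})$ | $\Theta(\sqrt\kappa\ln^2\frac1\epsilon)$ |

Our contribution has three parts. Firstly, we construct instances on which the monotone rule stalls, in both the ABL and the APL method. On one family it is exponentially slower than averaging. Secondly, we show that neither rule guarantees linear convergence on smooth strongly convex problems when cuts are discarded between phases. Thirdly, we prove matching upper bounds for the APL method. In particular, with averaging and two stored half-spaces, both conditions of [4, Theorem 6] can be dropped at the cost of one logarithm in the smooth term.

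We know of no earlier lower bounds of this kind for these methods. The closest in spirit is due to Kuruzov, Dorofeev and Gasnikov [3], who show that subspace methods run without $\mu$ can lose acceleration by remembering too much. Our instances are one-sided, weighted versions of the classical chain functions [9, 10], which reveal one coordinate per query.

Section 2 recalls the two methods. Sections 3 and 4 state the lower and upper bounds, Section 5 proves them, and Section 6 concludes. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and on the parameters $\lambda,\theta,a$ introduced below. We write $x^{(i)}$ for coordinates, $e_i$ for the unit vectors, $v_+$ for the positive part, and $\ln_+$ for $\max\{0,\ln\}$.

## 2 Review of the APL and ABL methods

We describe the APL method [4, Section 4] with the Euclidean prox-function and with the best point found as prox-center. Fix $\lambda,\theta\in(0,1)$ and stepsizes $\alpha_t\in(0,1]$. Given a starting point $\bar x\in X$, put

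$$\mathrm{ub}=f(\bar x),\qquad\mathrm{lb}=\min_{x\in X}h(\bar x,x),\qquad\Delta_1=\mathrm{ub}-\mathrm{lb}.$$

Taking the first upper bound at the starting point is permitted by [4, footnotes 1 and 2].

The method terminates when $\Delta:=\mathrm{ub}-\mathrm{lb}\le\epsilon$. Otherwise it runs a *phase* with level $l=\mathrm{ub}-\lambda\Delta$. It sets $x_0=u_0=\bar x$ and takes a convex compact *localizer* $X_0\subseteq X$ containing $\{x\in X:f(x)\le l\}$.

**Step $t=1,2,\dots$ of a phase:**

1. Set $z_t=(1-\alpha_t)u_{t-1}+\alpha_tx_{t-1}$ and $\underline h_t=\min\{l,\min_{x\in X_{t-1}}h(z_t,x)\}$. End the phase if $\underline h_t\ge l-\theta(l-\mathrm{lb})$.
2. Let $x_t$ be the projection of $x_0$ onto $\underline X_t:=\{x\in X_{t-1}:h(z_t,x)\le l\}$.
3. Set $y_t=(1-\alpha_t)u_{t-1}+\alpha_tx_t$ and choose $u_t\in X$ with $f(u_t)\le f(y_t)$. End the phase if $f(u_t)\le l+\theta\lambda\Delta$.
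4. Choose a convex compact set $X_t$ with $\underline X_t\subseteq X_t\subseteq X\cap H_t$, where $H_t:=\{x:\langle x_t-x_0,x-x_t\rangle\ge0\}$.

When the phase ends, $\bar x$ becomes the best of the points $u_t$, and $\mathrm{ub}=f(\bar x)$. The new lower bound is the largest of $\mathrm{lb}$ and the numbers $\underline h_t$. It never exceeds $f^*$, and by [4, (83)] the new gap $\Delta'$ satisfies

$$\Delta'\le q\Delta,\qquad q:=1-(1-\theta)\min\{\lambda,1-\lambda\}.\tag{3}$$

The *averaging rule* is $u_t=y_t$. The *monotone rule* is $u_t=y_t$ if $f(y_t)\le f(u_{t-1})$, and $u_t=u_{t-1}$ otherwise. We call the localizers *full* if $X_0=X$ and $X_t=\underline X_t$ for all $t\ge1$.

The ABL method [4, Section 3] uses the same formulas for $z_t$ and $y_t$. We take it with the monotone rule and the same initialization. It keeps all cuts, and at every step it recomputes $\mathrm{lb}$ as the minimum over $X$ of their maximum. It then sets $l=\mathrm{ub}-\lambda(\mathrm{ub}-\mathrm{lb})$, with $\mathrm{ub}=f(u_{t-1})$, and obtains $x_t$ by projecting $x_{t-1}$ onto the part of $X$ where all cuts are at most $l$. The counter $t$ is reset only after the gap has decreased by the factor $\lambda$.

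## 3 Lower bounds

Our first result allows any stepsizes such that, for some $a\ge1$,

$$1\ge\alpha_1\ge\alpha_2\ge\cdots,\qquad 1/t\le\alpha_t\le a/t.\tag{4}$$

This covers $\alpha_t=2/(t+1)$ and the recursive stepsizes of [4, Lemmas 2(b) and 4(b)]. An *instance* consists of $X$, $f$, its oracle and a starting point. Define

$$R_0:=P^2,\qquad R_\nu:=\min\left\{P^{\frac2{1+3\nu}},\,Q^{\frac1{2\nu}}\right\}\quad(\nu>0).$$

**Theorem 1** *Let $L\ge\mu>0$, $M,D,\epsilon>0$ and $\nu\in[0,1]$, and assume (4). Consider either the ABL method, or the APL method with the monotone rule and full localizers.*

*a) If $\nu=0$, assume that $Q\ge C$. There is an instance of (1)–(2) on which the method performs at least $cR_\nu-2$ steps before termination.*

*b) There is an instance of (1)–(2) on which the method evaluates $f$ at no $\epsilon$-solution during the first $c\min\{Q^{1/(1+\nu)},P^{2/(3+3\nu)}\}-2$ steps.*

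*c) For $\nu=0$, part a) holds for the APL method with the monotone rule, $X_0=X$, and any choice of the localizers $X_t$, $t\ge1$.*

Three remarks are in order. First, the dimension of each instance is of the order of the stated bound.

Second, in part a) the starting point is already an $\epsilon$-solution, and the steps are spent on certifying this. Steps before termination are also what [4, Theorem 6] counts. Part b) shows that the search for a solution is slowed down as well. For $1/3\le\nu<1$ its order is $\epsilon^{-(1-\nu)/(1+\nu)}$, which exceeds the optimal one.

Third, for $\nu=1$ and $L=\mu$ the instances are smooth, with condition number at most $1+2M/\mu$. For small $\epsilon$, part b) gives order $M/\mu$ steps. Thus even the ABL method, which never discards a cut, can need a number of steps linear in the condition number.

The next result concerns smooth problems and covers both rules.

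**Theorem 2** *Consider the APL method with $\alpha_t=2/(t+1)$ and full localizers. Let $p=1$ for the monotone rule and $p=2$ for the averaging rule. Suppose that $M=0$, $\kappa\ge37$ and $\Lambda\ge\max\{C,\kappa^8\}$. Then there is an instance of (1)–(2), with $\Delta_1\le LD^2$ and with $X$ a ball of dimension $\mathcal O(\kappa^{1/p}\ln\Lambda)$, on which the method performs at least*

$$c\,\kappa^{1/p}\ln^2\Lambda$$

*steps without evaluating $f$ at an $\epsilon$-solution.*

## 4 Matching upper bounds

Within a phase, put $r_t:=\|x_t-x_0\|$. Call step 1 an *anchor*, and let the anchor following $\tau$ be the first step $t$ with $r_t\ge2r_\tau$. We say that the localizers are *anchored* if $X_t\subseteq H_\tau$ whenever $\tau$ is the last anchor not exceeding $t$.

Full localizers are anchored, since they are nested. The choice

$$X_t=X\cap H_\tau\cap H_t$$

is anchored too, and it stores only two half-spaces. It is admissible because $\underline X_t\subseteq H_t$ by the optimality of $x_t$, and $\underline X_t\subseteq X_{t-1}\subseteq H_\tau$ when $t>\tau$.

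**Theorem 3** *Assume (2) with $\nu\in[0,1)$, and let $\alpha_t=2/(t+1)$. Let $N$ be the number of steps of the APL method before termination, and put $\mathcal L:=(1+\ln_+(\Delta_1/\epsilon))(1+\ln_+\Lambda)$.*

*a) For any choice of the points $u_t$ and of the localizers,*

$$N\le C\,(\kappa\,\mathcal L+R_\nu).$$

*If $\nu=0$ and $Q\le c$, the term $R_0$ can be omitted.*

*b) With the averaging rule and anchored localizers,*

$$N\le C\left(\sqrt\kappa\,\mathcal L+Q^{\frac1{1+3\nu}}\right).$$

In the setting of Theorem 2 we have $\mathcal L=\mathcal O(\ln^2\Lambda)$, so Theorems 1–3 give the table of Section 1. For $\nu=0$, part b) is the bound of [4, Theorem 6] with one more logarithm in the smooth term, and it uses neither $\mu$ nor $f^*$.

For $\nu=0$, the class studied in [4], the monotone rule has a threshold at accuracy of order $M^2/\mu$. If $\epsilon$ is a large multiple of this value, $\mathcal O(\kappa\mathcal L)$ steps suffice. If it is a small multiple, the method can need order $M^2D^2/\epsilon^2$ steps.

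For example, take $L=\mu=M=1$, fix a small $\epsilon$, and let $D\to\infty$. The instance of Theorem 1a) has $\Delta_1=2\epsilon$. On it the monotone rule takes $\Omega(D^2)$ steps, while the averaging rule takes $\mathcal O(\ln D)$.

The reason is that the monotone rule can hold $u_t$ at $x_0$. The queries then stay within $\alpha_tr_{t-1}$ of $x_0$, too close for the cuts to reflect the strong convexity. Averaging moves the queries outward together with $x_t$.

## 5 Convergence analysis

### 5.1 The lower bound for the monotone rule

Both constructions use the following observation to identify the projections.

**Lemma 4** *Let $h_1,\dots,h_t$ be affine functions whose gradients $g_j$ satisfy*

$$g_j^{(i)}\ge0\quad(i<j),\qquad g_j^{(j)}<0,\qquad g_j^{(i)}=0\quad(i>j).\tag{5}$$

*Suppose that $h_j(x)=l$ for all $j$, and that $x-v$ is a nonnegative combination of $e_1,\dots,e_t$. Then $x$ is the projection of $v$ onto $\{h_1\le l,\dots,h_t\le l\}$.*

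*Proof.* The equation $x-v=-\sum_j\pi_jg_j$ reads

$$\pi_i|g_i^{(i)}|=(x-v)^{(i)}+\sum_{j>i}\pi_jg_j^{(i)},\qquad i=1,\dots,t.$$

Solving it for $i=t,\dots,1$ gives $\pi\ge0$. These are the optimality conditions of the projection. ∎

Fix an integer $n\ge2$ and a number $\Delta>0$. Define $\xi,\beta,\gamma>0$ by

$$\gamma=\frac M{18}\,\xi^\nu,\qquad\beta=2n\xi,\qquad\gamma\beta=\lambda\Delta,$$

and suppose that

$$2a\mu\beta\le\gamma,\qquad4\beta\sqrt n\le\lambda D.\tag{6}$$

Let $b=(b_1,\dots,b_n)$ be the affine map with $b_1(x)=\xi-x^{(1)}$ and, for $t\ge2$,

$$b_t(x)=\sigma_tx^{(t-1)}-\rho_tx^{(t)},\qquad\sigma_t=\frac\xi{\alpha_t\beta},\qquad\rho_t=1+\sigma_t-\frac\xi\beta+\frac{\mu\beta}\gamma\,\alpha_t\Big(1-\frac{\alpha_t}2\Big)(t-1).\tag{7}$$

By (4) and (6), $\xi/\beta\le\sigma_t\le1/2$ and $1\le\rho_t\le2$. The instance has starting point $0$ and

$$f(x)=\frac\mu2\|x\|^2+\frac{M}{18(1+\nu)}\|b(x)_+\|^{1+\nu},\qquad X=\Big\{x:\|x\|\le\frac D2,\ x^{(1)}\le\frac\beta\lambda\Big\}.\tag{8}$$

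To verify (2), note that subgradients of $v\mapsto\|v_+\|^{1+\nu}/(1+\nu)$ at two points $v,v'$ differ by at most $2\|v-v'\|^\nu$. For $\nu=0$ this holds because they have norm at most one. For $\nu>0$ it follows from the standard fact that $w\mapsto\|w\|^{\nu-1}w$ is $\nu$-Hölder with constant $2^{1-\nu}$. The linear part of $b$ has norm at most $3$. Hence the linearization error of the second term of $f$ lies between $0$ and $M\|y-x\|^{1+\nu}$, which gives (2).

**Lemma 5** *Assume (6). On the instance (8) we have $\Delta_1=\Delta$ and $f(0)-f^*\ge\lambda\Delta/(6n)$. If $\Delta>\epsilon$, each method of Theorem 1 completes $n-1$ steps without changing its gap, and all objective values computed in these steps are at least $f(0)$.*

*Proof.* Define $x_t=\beta(e_1+\dots+e_t)$, $z_t=\alpha_tx_{t-1}$ and $y_t=\alpha_tx_t$. We compute the cuts at these points and then show that they are the iterates.

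For $t\ge2$ we have $b_1(z_t)=\xi-\alpha_t\beta<0$, and $b_i(z_t)=\alpha_t\beta(\sigma_i-\rho_i)<0$ for $1<i<t$. For every $t\ge1$ we have $b_t(z_t)=\xi$, and $b_i(z_t)=0$ for $i>t$. Thus $b(z_t)_+=\xi e_t$, the function $f$ is differentiable at $z_t$, and

$$h(z_t,x)=f(0)+\gamma\,[b_t(x)-\xi]+\mu\langle z_t,x\rangle-\frac\mu2\|z_t\|^2.\tag{9}$$

These cuts satisfy (5). The choice of $\rho_t$ gives

$$h(z_t,x_s)=f(0)-\gamma\beta=f(0)-\lambda\Delta,\qquad1\le t\le s\le n.\tag{10}$$

Next, let $v=(\beta/\lambda)(1,2,\dots,2)$, which lies in $X$ by (6). It minimizes $h(0,x)=f(0)-\gamma x^{(1)}$ over $X$. Hence the initial lower bound is $\mathrm{lb}=f(0)-\Delta$, and the value in (10) is the level $l$. For $t\ge2$,

$$0\le f(0)-h(z_t,0)=\gamma\xi+\frac\mu2\|z_t\|^2\le\frac{\gamma\beta}4+\frac{a\mu\beta^2}2\le\frac{\gamma\beta}2.$$

For such $t$ the cut $h(z_t,\cdot)$ is nondecreasing in the first coordinate. Therefore

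$$h(z_t,v)\le h\Big(z_t,\frac2\lambda x_n\Big)=h(z_t,0)+\frac2\lambda\,[\,l-h(z_t,0)\,]\le f(0)-\frac{\gamma\beta}\lambda=\mathrm{lb}.$$

So all $n$ cuts are at most $\mathrm{lb}$ at $v$.

Now let $t\le n-1$, and suppose that the earlier iterates are as defined, with $u_{t-1}=0$. The query is then $z_t$. The point $v$ shows that the lower bound does not increase in either method, and that the test in item 1 of the APL method fails. By (10) and Lemma 4, $x_t$ is the projection of both $0$ and $x_{t-1}$ onto the polyhedron of the first $t$ cuts. Since $x_t\in X$, both methods produce it. Finally,

$$b_{t+1}(y_t)=\xi\,\alpha_t/\alpha_{t+1}\ge\xi,$$

so $f(y_t)>f(0)$ and $u_t=0$. This completes the induction. We also have $f(z_t)\ge f(0)$, because $b(z_t)_+=\xi e_t$.

It remains to bound $f^*$. The point $w=\xi(1,\frac12,\frac14,\dots)$ lies in $X$ and satisfies $b(w)\le0$. By (6), $f(w)\le\frac23\mu\xi^2\le\gamma\xi/6$. Since $f(0)\ge\gamma\xi/2$, we get $f(0)-f^*\ge\gamma\xi/3=\lambda\Delta/(6n)$. ∎

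**Proof of Theorem 1:** We have $\beta^{1+\nu}=18(2n)^\nu\lambda\Delta/M$, and the first condition in (6) is $2a\mu\beta^2\le\lambda\Delta$. Hence (6) holds whenever

$$n^{2\nu}\le c\,\frac{M^2}{\mu^{1+\nu}\Delta^{1-\nu}},\qquad n^{\frac{1+3\nu}2}\le c\,\frac{MD^{1+\nu}}\Delta.\tag{11}$$

For a), take $\Delta=2\epsilon$ and $n=\lfloor cR_\nu\rfloor$, with $c$ small enough for (11). When $\nu=0$, the first condition in (11) is the assumption $Q\ge C$. If $n<2$ there is nothing to prove. Otherwise Lemma 5 applies.

For b), take $\Delta=12n\epsilon/\lambda$, so that $f(0)-f^*\ge2\epsilon$. Then (11) reduces to $n^{1+\nu}\le cQ$ and $n^{3(1+\nu)/2}\le cP$. Take the largest such $n$ and argue as before.

For c), keep $\gamma$, $\beta$ and $n$ from a), but put $\xi=0$ in the definitions of $b_1$, $\sigma_t$ and $\rho_t$. Then $f(0)=0=f^*$, $b(z_t)\le0$ and $b_t(z_t)=0$. With $\rho_1:=1$, the vector $g_t=\mu z_t-\gamma\rho_te_t$ is a subgradient at $z_t$, and we let the oracle return it. Relations (9) and (10), the estimate at $v$, and the inequality $f(y_t)>f(0)$ remain valid. Moreover,

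$$x_t=\Big(1+\frac{\mu\alpha_t\beta}{\gamma\rho_t}\Big)x_{t-1}-\frac\beta{\gamma\rho_t}\,g_t,\qquad\langle x_{t-1},x_t-x_{t-1}\rangle=0.$$

Thus $x_t$ is the projection of $0$ onto $H_{t-1}\cap\{h(z_t,\cdot)\le l\}$, where $H_0:=\mathbb R^n$. Every admissible $X_{t-1}$ lies in $H_{t-1}$ and contains the full localizer, hence contains $x_t$ and $v$. So the induction of Lemma 5 holds for all localizers. ∎

### 5.2 The lower bound for smooth problems

Here we build a function on which many consecutive phases follow one trajectory up to scaling. Define $k$ by $1+9(k+1)^p=\kappa$. Since $\kappa\ge37$, we have $k\ge1$ and $k\ge c\kappa^{1/p}$. Put

$$n=1+\lceil k\log_2\Lambda\rceil,\qquad\beta_i=(1+1/k)^{(i-1)/2},\qquad\gamma=2\sqrt{L\epsilon},\qquad A_t=\frac{t(t+1)}2.$$

For $1\le i\le t$, let $w_{i,t}=\alpha_t$ if $p=1$, and $w_{i,t}=A_t^{-1}\sum_{j=i}^tj$ if $p=2$. In both cases $0<w_{i,t}\le1$, $w_{t,t}=\alpha_t$, and

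$$w_{1,t}\ge\frac1t,\qquad w_{i-1,t}\le2w_{i,t}\quad(2\le i\le t),\qquad w_{i,t}\le(t-i)^{p-1}w_{t-1,t}\quad(i<t).\tag{12}$$

For $2\le t\le n$ define

$$b_t(x)=\frac{x^{(t-1)}}{\beta_{t-1}}-\frac{2x^{(t)}}{\beta_t},\qquad m_t=\mu\,\frac{\sum_{i<t}\beta_i^2w_{i,t}(2-w_{i,t})}{w_{t-1,t}(2+w_{t-1,t})}.$$

The instance has starting point $0$ and

$$f(x)=-\gamma x^{(1)}+\frac\mu2\|x\|^2+\frac12\sum_{t=2}^nm_t\,b_t(x)_+^2,\qquad X=\Big\{x:\|x\|\le\frac D2\Big\}.\tag{13}$$

By (12),

$$m_t\le\mu\beta_{t-1}^2\sum_{j\ge1}j^{p-1}\Big(\frac k{k+1}\Big)^{j-1}=\mu(k+1)^p\beta_{t-1}^2.$$

Hence $\sum_tm_tb_t(d)^2\le9\mu(k+1)^p\|d\|^2$ for all $d$, and (2) holds with $M=0$. We have $f(0)=0$ and $\Delta_1=\gamma D/2\le LD^2$. The point $(\gamma/L)e_1$ lies in $X$, so $f^*\le-\gamma^2/(2L)=-2\epsilon$.

**Lemma 6** *Consider a phase on the instance (13) with $\bar x=0$ and $3n\gamma^2/(\lambda\mu)\le\Delta\le\Delta_1$. It has at least $k\ln\big(\Delta_1^2/(n\Delta^2)\big)$ steps, and all objective values computed in it are nonnegative. The next phase has $\bar x=0$ and a gap in $[\lambda\Delta,q\Delta]$.*

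*Proof.* Put $\eta=\lambda\Delta/\gamma$. Then $l=-\gamma\eta$ and $\mu\eta\ge3n\gamma$. We claim that, while the phase lasts and $t\le n$,

$$z_t=\eta\sum_{i<t}w_{i,t}\beta_ie_i,\qquad x_t=\eta\sum_{i\le t}\beta_ie_i,\qquad y_t=\eta\sum_{i\le t}w_{i,t}\beta_ie_i.\tag{14}$$

Consider first the cuts at the points (14). The first one is $-\gamma x^{(1)}$. For $t\ge2$ write $w=w_{t-1,t}$. By (12), the only positive number among the $b_i(z_t)$ is $b_t(z_t)=\eta w$. Thus

$$h(z_t,x)=-\gamma x^{(1)}+\mu\langle z_t,x\rangle-\frac\mu2\|z_t\|^2+m_t\eta w\Big(b_t(x)-\frac{\eta w}2\Big).$$

For $s\ge t$ we have $b_t(x_s)=-\eta$, and the choice of $m_t$ gives $h(z_t,x_s)=l$. The cuts satisfy (5), because $\mu z_t^{(1)}\ge\mu\eta/n>\gamma$ for $t\ge2$. By Lemma 4, $x_t$ is the point of least norm in the polyhedron of the first $t$ cuts.

We now prove (14) by induction. If the phase continues past item 1 of step $t$, this polyhedron meets the ball $X$. Its point of least norm then lies in $X$, and item 2 returns it. The formulas for $z_t$ and $y_t$ follow from $u_{t-1}=0$ when $p=1$, and from $A_{t-1}u_{t-1}=\sum_{j<t}jx_j$ when $p=2$. The first coordinate of $y_t$, and that of $z_t$ for $t\ge2$, is at least $\eta/n\ge3\gamma/\mu$. So $f$ is positive at these points. In particular the monotone rule keeps $u_t=0$, which completes the induction. Under both rules the test in item 3 fails and the best point remains $0$.

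Since $\beta_n^2\ge2^{(n-1)/k}\ge\Lambda$ and $\eta\ge\gamma/\mu\ge2D/\sqrt\Lambda$, the point $x_n$ in (14) lies outside $X$. Hence the phase ends in item 1, at step $n$ at the latest. The new lower bound is at most $l$, so the new gap is at least $\lambda\Delta$. It is at most $q\Delta$ by (3).

It remains to show that the phase does not end early. At step 1 we have $\underline h_1=-\Delta_1\le\mathrm{lb}$. For $t\ge2$, let $v$ be the point obtained from $x_t$ by dividing its $t$-th coordinate by $\lambda$. It satisfies the first $t-1$ cuts. From $m_tw\ge\mu w_{1,t}/3\ge\mu/(3n)$ we get $2m_t\eta^2w\ge\gamma\eta=\lambda\Delta$, and therefore

$$h(z_t,v)=l-2m_t\eta^2w\Big(\frac1\lambda-1\Big)\le-\Delta=\mathrm{lb}.$$

So the test in item 1 fails if $v\in X$. Finally, $\|v\|^2\le\|x_t\|^2/\lambda^2\le(\Delta/\gamma)^2\,n\,e^{t/k}$. This is at most $D^2/4=(\Delta_1/\gamma)^2$ whenever $t\le k\ln(\Delta_1^2/(n\Delta^2))$. ∎

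**Proof of Theorem 2:** The lower limit on $\Delta$ in Lemma 6 is equivalent to

$$\frac\Delta{\Delta_1}\ge\frac{12n\sqrt\kappa}{\lambda\sqrt\Lambda}.$$

Since $k\le\kappa\le\Lambda^{1/8}$ and $\Lambda\ge C$, the right-hand side is at most $\Lambda^{-1/4}$, and also $n\le\Lambda^{3/16}$. By induction, Lemma 6 applies to every phase with $\Delta/\Delta_1\ge\Lambda^{-1/4}$. These phases evaluate $f$ at no $\epsilon$-solution. The method does not terminate during them, because its gap is at least $f(0)-f^*\ge2\epsilon$.

Each of these phases multiplies the gap by a factor in $[\lambda,q]$. So at least $\lfloor\ln\Lambda/(8\ln(1/\lambda))\rfloor$ of them have $\Lambda^{-1/4}\le\Delta/\Delta_1\le\Lambda^{-1/8}$. Each such phase has at least $k\ln(\Lambda^{1/4}/n)\ge(k/16)\ln\Lambda$ steps. Multiplying the two bounds proves the theorem. ∎

### 5.3 The upper bounds

Fix a phase with gap $\Delta$. Let $T$ be the number of its steps that reach item 4, so that it has $T+1$ steps. We may assume $T\ge1$. Keep $A_t=t(t+1)/2$ and put

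$$\Psi:=MT^{3(1-\nu)/2},\qquad\Phi(r):=Lr^2+2\Psi r^{1+\nu}.$$

The first cut excludes $x_0$, so $r_1>0$. Since $x_t\in H_{t-1}$ for $t\ge2$, we have $r_t^2\ge r_{t-1}^2+\|x_t-x_{t-1}\|^2$. Thus $r_t$ is nondecreasing and

$$\sum_{i\le t}\|x_i-x_{i-1}\|^2\le r_t^2.\tag{15}$$

The next lemma starts from the recursion of [4, Lemmas 1 and 12], in which we retain the strong convexity term.

**Lemma 7** *For $1\le t\le T$,*

$$A_t\Delta\le C\Phi(r_t),\qquad\mu A_t\|u_t-x_0\|^2\le C\Phi(r_t),\qquad\mu\sum_{i\le t}r_i^2\le C\Phi(r_t).\tag{16}$$

*Proof.* Let $d_t=\|x_t-x_{t-1}\|$. We have $\|y_t-z_t\|=\alpha_td_t$ and $z_t-u_{t-1}=\alpha_t(x_{t-1}-u_{t-1})$. Using both sides of (2) and $h(z_t,x_t)\le l$, we obtain

$$\begin{aligned}f(u_t)&\le(1-\alpha_t)h(z_t,u_{t-1})+\alpha_th(z_t,x_t)+\frac L2\alpha_t^2d_t^2+M(\alpha_td_t)^{1+\nu}\\&\le(1-\alpha_t)\Big[f(u_{t-1})-\frac\mu2\alpha_t^2\|x_{t-1}-u_{t-1}\|^2\Big]+\alpha_tl+\frac L2\alpha_t^2d_t^2+M(\alpha_td_t)^{1+\nu}.\end{aligned}$$

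The stepsizes satisfy $A_t(1-\alpha_t)=A_{t-1}$, $A_t\alpha_t^2\le2$ and $A_t\alpha_t^{1+\nu}\le2t^{1-\nu}$. They also satisfy $A_{t-1}\alpha_t^2\ge4/9$ for $t\ge2$. Subtract $l$, multiply by $A_t$ and sum. By (15) and Hölder's inequality,

$$A_t[f(u_t)-l]+\frac{2\mu}9\sum_{i<t}\|x_i-u_i\|^2\le Lr_t^2+2MT^{1-\nu}\sum_{i\le t}d_i^{1+\nu}\le\Phi(r_t).\tag{17}$$

The test in item 3 has failed, so $f(u_t)-l>\theta\lambda\Delta$. This gives the first inequality in (16).

Apply the left side of (2) at the midpoint of $u_t$ and $x_0$, where $f\ge\mathrm{lb}$. This yields

$$\frac\mu4\|u_t-x_0\|^2\le f(u_t)+f(x_0)-2\,\mathrm{lb}\le f(u_t)-l+2\Delta\le C\,[f(u_t)-l],$$

and the second inequality follows from (17).

For the third, use $r_i^2\le2\|x_i-u_i\|^2+2\|u_i-x_0\|^2$ for $i<t$. The first terms are bounded by (17). The second terms are bounded by the second inequality in (16), since $\sum_iA_i^{-1}\le2$. Finally, $\mu r_t^2\le\Phi(r_t)$. ∎

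The anchors divide the steps $1,\dots,T$ into consecutive blocks, each beginning with an anchor. From now on, let $p=1$ in the setting of Theorem 3a) and $p=2$ in that of Theorem 3b).

**Lemma 8** *A block with anchor $\tau$ and $k$ steps satisfies $\mu k^pr_\tau^2\le C\Phi(r_\tau)$.*

*Proof.* Let $t=\tau+k-1$. Then $r_t<2r_\tau$, so $\Phi(r_t)\le4\Phi(r_\tau)$. For $p=1$ the claim follows from the third inequality in (16).

For $p=2$, the averaging rule gives

$$\sum_{i=\tau}^ti\,(x_i-x_0)=A_t(u_t-x_0)-A_{\tau-1}(u_{\tau-1}-x_0).$$

The points $x_\tau,\dots,x_t$ lie in $H_\tau$, because the localizers are anchored. So the inner product of the left side with the unit vector $(x_\tau-x_0)/r_\tau$ is at least $r_\tau\sum_{i=\tau}^ti\ge r_\tau kt/2$. By the second inequality in (16), the right side has norm at most $Ct\sqrt{\Phi(r_t)/\mu}$. Comparing the two bounds proves the claim. ∎

**Lemma 9** *Let $J=1+\ln_+(\mu D^2/\Delta)$. Either $T\le C\kappa^{1/p}J$, or both*

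$$T^{\frac{1+3\nu}2}\le C\,\frac{MD^{1+\nu}}\Delta\qquad\text{and}\qquad T^{\,p(1+\nu)-(1-\nu)}\le C\,\frac{M^2}{\mu^{1+\nu}\Delta^{1-\nu}}.\tag{18}$$

*Proof.* Suppose that $T>C_1\kappa^{1/p}J$, where $C_1\ge1$ is a sufficiently large constant. Let $r=r_{\lceil T/2\rceil}$. By (16),

$$\Delta T^2\le C\,(Lr^2+\Psi r^{1+\nu}).\tag{19}$$

We claim that

$$\Delta T^2\le C\Psi r^{1+\nu}\qquad\text{and}\qquad\mu T^pr^{1-\nu}\le C\Psi.\tag{20}$$

*Case I: $\mu r^2\le\Delta$.* Then $Lr^2\le\kappa\Delta\le\Delta T^2/C_1^2$, so (19) gives the first inequality in (20). The second follows from the first, since $\mu T^pr^2\le\Delta T^2$.

*Case II: $\mu r^2>\Delta$.* Consider the blocks that meet $\{\lceil T/2\rceil,\dots,T\}$. Their anchor radii lie in $[r/2,D]$ and at least double from one block to the next. So there are at most $CJ$ such blocks. By Lemma 8, the block with anchor $\tau$ has at most

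$$C\kappa^{1/p}+C\Big(\frac\Psi{\mu r_\tau^{1-\nu}}\Big)^{1/p}$$

steps. As $\nu<1$, the second terms decrease geometrically, and hence

$$\frac T2\le C\kappa^{1/p}J+C\Big(\frac\Psi{\mu r^{1-\nu}}\Big)^{1/p}.$$

For large $C_1$ this gives the second inequality in (20). Since $L\le\mu T^p$, it follows that $Lr^2\le C\Psi r^{1+\nu}$, and then (19) gives the first.

The first inequality in (20), with $r\le D$, is the first inequality in (18). For the second, raise the two inequalities in (20) to the powers $1-\nu$ and $1+\nu$ and multiply them. The powers of $r$ cancel, and $\Psi^2=M^2T^{3(1-\nu)}$. ∎

**Proof of Theorem 3:** Let $\Delta_1,\dots,\Delta_S>\epsilon$ be the gaps of the phases performed. By (3), $S\le C(1+\ln_+(\Delta_1/\epsilon))$ and $\Delta_s>\epsilon q^{s-S}$. The phases that satisfy the first alternative of Lemma 9, together with the last step of every phase, contribute at most $C\kappa^{1/p}\mathcal L$ steps.

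Every other phase satisfies (18). The second exponent there is $2\nu$ for $p=1$ and $1+3\nu$ for $p=2$. In phase $s$, the two right-hand sides are at most $CPq^{S-s}$ and $CQq^{(1-\nu)(S-s)}$. Summing the resulting geometric series, these phases contribute at most $CR_\nu$ steps when $p=1$, and at most $CQ^{1/(1+3\nu)}$ steps when $p=2$.

Finally, if $p=1$ and $\nu=0$, the second inequality in (18) implies $1\le CQ$. So no such phase occurs when $Q\le c$. ∎

## 6 Concluding remarks

We have determined how far the strongly convex bound of [4] extends when the Euclidean APL method with full localizers is given neither $\mu$ nor $f^*$. With the averaging rule it survives up to one logarithm in the smooth term, and that logarithm is necessary. With the monotone rule the dependence on $\kappa$ becomes linear, and for $\nu\le1/3$ the exponent of $1/\epsilon$ in the number of steps before termination is that of merely convex problems.

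Our results do not settle whether carrying cuts from one phase to the next removes the extra logarithm. They also leave open whether anchoring is needed in Theorem 3b), and whether the ABL method satisfies an upper bound like that of Theorem 3a).
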